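# Beyond the Optimization Barrier: Optimal Dimension-Free Sampling in MUON Geometry and on Every Convex Body

Claude

*Autonomous unpublished manuscript*

## Abstract

The MUON optimizer measures weights in the spectral norm and gradients in the nuclear norm. Recent work brings this geometry to Bayesian sampling, but leaves open whether it can improve worst-case complexity. We show that it can. Consider a convex loss on the spectral ball of radius $R$ in $\mathbb R^{m\times n}$, with stochastic subgradients of nuclear norm at most $G$, and any known log-concave prior. A momentum sampler reaches total variation error $\varepsilon$ from a cold start with $O(B^2\log^3(2B/\varepsilon))$ queries, where $B=\max\{1,2GR\}$. It needs no smoothness or strong convexity, and the bound does not involve the dimension. Minimizing such a loss to additive error one requires $\Omega(\min\{m,n\}B^2)$ queries, so sampling is polynomially cheaper than optimization. The same upper bound holds on every convex body, and we prove matching lower bounds up to logarithms.

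## 1 Introduction

MUON replaces a matrix momentum by its polar factor (Jordan et al., 2024). With weight decay, it optimizes over a spectral-norm ball (Chen et al., 2025). Anonymous (2027) asks what this geometry offers to Bayesian learning. That work observes that a MUON drift destroys the invariant law, and therefore uses the geometry only in the prior (PMLD) or in the initialization (APMLD). Its guarantees keep the order of the unadjusted Langevin algorithm and deteriorate as the soft spectral prior approaches the hard one. The main question remains: can a sampler preserve its target and obtain a better rate from spectral geometry?

Optimization suggests a negative answer. Let $r=\min\{m,n\}$. A regularizer that is $1$-strongly convex in the spectral norm varies by at least $rR^2/2$ over the ball. Stochastic mirror descent therefore pays a factor $r$, and no optimizer can avoid it. Euclidean sampling bounds lose the same factor, because the posterior can have variance of order $rR^2$ in an unknown direction.

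We remove this factor with **Momentum-Kick Dynamics (MKD)**. The parameters follow the Hamiltonian flow of the prior, and stochastic gradients update the momentum with random step sizes. The law of these step sizes makes the posterior exactly invariant.

The analysis uses one optimal transport map and measures its displacement in two ways. Its Euclidean length is $O(B)$ in the scale of the prior, and momentum covers this distance in time $O(B)$. Gradient noise enters only through its pairing with the displacement. The displacement joins two feasible points, so this pairing is at most $B$, whatever the shape of the feasible set.

**Table 1:** Representative query bounds. Assumptions and oracles differ between rows.

| Method | Target class | Representative rate |
|---|---|---|
| PMLD/APMLD (Anonymous, 2027) | smooth, strongly convex; soft spectral prior | $\widetilde O(\kappa_g^2d\,\varepsilon^{-2})$ |
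| Composite sampler (Liu & Chewi, 2026) | smooth loss; strongly log-concave target | $\widetilde O(\kappa\sqrt d)$ |
| Proximal sampler (Gopi et al., 2022) | $G$-Lipschitz loss; $\alpha$-strongly convex regularizer | $\widetilde O(G^2/\alpha)$ |
| Any *optimizer*, error one (Proposition 4.6) | convex loss on the spectral ball | $\Omega(rG^2R^2)$ |
| MKD (Theorems 4.3 and 4.5) | convex loss on the spectral ball; any log-concave prior | $\widetilde\Theta(G^2R^2)$ |

The contributions are as follows.

- **One rate for every convex body.** If stochastic gradients have width at most $B$ on the body, then $O(B^2\log^3(2B/\varepsilon))$ queries suffice for every log-concave prior (Theorem 4.3).
- **Spectral posteriors at a cost independent of matrix size.** The bound covers the hard spectral posterior, and the PMLD posterior uniformly as its smoothing parameter vanishes (Corollary 4.4).
- **Optimality and separation from optimization.** For uniform priors, $\Omega(B^2)$ queries are necessary on every convex body once $B$ is large enough (Theorem 4.5). Optimization on the spectral ball costs a further factor $r$ (Proposition 4.6).

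## 2 Related Work

**MUON and sampling.** Besides Anonymous (2027), Makras & Sabanis (2026) construct Gibbs-preserving dynamics whose zero-temperature limit is a regularized MUON. MKD shares MUON's norms and its use of momentum, but it does not orthogonalize its updates.

**Lipschitz and non-Euclidean sampling.** Euclidean bounds for Lipschitz losses multiply the squared Lipschitz constant by a squared length scale: a Wasserstein distance, an inverse strong convexity parameter, or an isoperimetric constant (Durmus et al., 2019; Gopi et al., 2022; Liu & Chewi, 2026). On the spectral ball this product can be of order $rG^2R^2$ (Remark E.1). Chen et al. (2026) obtain high accuracy from stochastic gradients under Euclidean assumptions. The non-Euclidean proximal samplers of Gopi et al. (2023) and Gu et al. (2026) follow mirror descent and use a regularizer that is strongly convex in the given norm. Our result needs no regularizer and goes below the complexity of mirror descent.

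**Velocity jumps.** Invariance through velocity jumps, including with subsampled gradients, comes from the bouncy particle and Zig-Zag samplers (Bouchard-Côté et al., 2018; Bierkens et al., 2019). Vanetti et al. (2017) combine jumps with the Hamiltonian flow of a reference potential, and Monmarché et al. (2023) study partial jumps along the gradient. MKD belongs to this family. Its jump law is chosen so that the error in the mean force is controlled by entropy dissipation, direction by direction (Lemma C.2).

**Entropy and transport.** The Wasserstein acceleration inequality is due to Lu (2026). Monmarché & Wang (2026) and Mitra et al. (2026) apply it to randomized Hamiltonian Monte Carlo, and Lu & Luo (2026) to the bouncy particle sampler. Lemma C.3 adapts Lu's argument, and our triangular stopping time follows Mitra et al. Transferring concentration through a bounded density ratio, as in Lemma C.4, is in the spirit of Barthe & Milman (2013). The new step is to bound the noise term in the geometry of the body while keeping the transport Euclidean.

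## 3 Background and Problem Setup

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|_*$ for the nuclear norm. For matrices, $d=mn$ and $\mathcal B_R=\{W:\|W\|_2\le R\}$. Measures are identified with their densities, $\mathcal N$ is the standard Gaussian, and $a_\pm=\max\{\pm a,0\}$. The letters $c,C$ denote positive universal constants.

**Posterior and oracle.** Let $K\subset\mathbb R^d$ be a convex body and $\mu$ a known log-concave probability density vanishing outside $K$. The target is $\pi\propto e^{-U}\mu$.

**Assumption 3.1** (Gradients of bounded width). The loss $U:K\to\mathbb R$ is convex. A query at $x\in\operatorname{int}K$ returns a fresh sample $g\sim Q_x$ with $\bar g(x):=\mathbb Eg\in\partial U(x)$. For a known $B\ge1$, almost surely,
$$|\langle g,y-z\rangle|\le B\qquad\text{for all }y,z\in K.$$

This assumption is affine invariant. On $\mathcal B_R$ it says $2R\|g\|_*\le B$. It implies that $U$ oscillates by at most $B$ on $\operatorname{int}K$, so
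$$e^{-B}\mu\le\pi\le e^B\mu.\tag{1}$$

We count queries to the loss. Operations involving only the known prior, including sampling it and following its Hamiltonian flow, are free and exact.

**Normalization.** Appendix A reduces the problem, at the cost of a universal factor in $B$, to the case

> **(N)** The density $\mu$ is $C^\infty$ on $\mathbb R^d$, its Poincaré constant is at most $1$, and $|g|\le B$ almost surely.

Under (N), write $\mu=e^{-\Phi}$ on the open convex set $\Omega=\{\mu>0\}$. The potential $\Phi$ is smooth and convex, it diverges at $\partial\Omega$, and $\int|\nabla\Phi|\,d\mu<\infty$.

## 4 Main Results

We first construct the dynamics, then bound the progress of one round, and finally combine rounds into a sampler.

### 4.1 Momentum-Kick Dynamics

Fix $M>0$ and define
$$\lambda_g^\pm(v)=M+\langle g,v\rangle_\pm .$$
The *ideal process* follows $\dot x=v$, $\dot v=-\nabla\Phi(x)$ between kicks. A kick with gradient $g$ occurs with intensity $\lambda_g^+(v)\,Q_x(dg)$. It replaces $v$ by $v-\tau g$, where
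$$\int_0^\tau\lambda^-_g(v-sg)\,ds=E,\qquad E\sim\operatorname{Exp}(1).\tag{2}$$
This is the momentum update of stochastic gradient descent, with step size of order $1/M$. Algorithm 1 implements it with the intensity capped at $2M$.

**Algorithm 1** One round of MKD

**Require:** position $x$, rate $M$, horizon $T$.

1. Draw $v\sim\mathcal N$ and a time $t_*\in[0,T]$ with density $p(t)=2(T-t)/T^2$.
2. Follow the prior flow until time $t_*$. At each ring of a Poisson clock of rate $2M$:
   - query $g\sim Q_x$;
   - with probability $\min\{1,\lambda_g^+(v)/(2M)\}$, draw $\tau$ from (2) and set $v\leftarrow v-\tau g$.
3. **Return** $x$.

A round uses at most $MT$ queries in expectation. Let $\widehat P$ be its transition kernel, and let $P$ be the corresponding kernel of the ideal process.

**Proposition 4.1** (Target preservation). *Under Assumption 3.1 and (N), the ideal process is nonexplosive and preserves $\Pi=\pi\otimes\mathcal N$. In particular, $\pi P=\pi$. If $k\ge1$ and $M=2B\sqrt k$, then every measure $0\le\sigma\le e^k\pi$ satisfies*
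$$\|\sigma\widehat P-\sigma P\|_{L^1}\le TBe^{-k}.$$

### 4.2 Entropy Decrease in One Round

**Proposition 4.2** (One-round bound). *Under Assumption 3.1 and (N), let $k\ge1$ and $M=2B\sqrt k$. Every probability density $\nu\le e^k\pi$ satisfies*
$$\mathrm{KL}(\nu P\|\pi)\le\frac34\mathrm{KL}(\nu\|\pi)+\underbrace{\frac{W_2^2(\nu,\pi)}{3T^2}}_{\text{transport}}+\underbrace{\frac{4B^2}{MT}}_{\text{gradient noise}},\tag{3}$$
*and $W_2(\nu,\pi)\le12(B+k)$.*

The noise term contains no Euclidean distance. For moderate $k$, both error terms are small when $M$ and $T$ are of order $B$, at a cost of order $B^2$.

### 4.3 Finite-Time Sampling Error

For $k\ge1$ and $1/8\le a\le k$, let $\operatorname{Block}(k,a)$ consist of $\lceil4\log(2k/a)\rceil$ rounds with
$$M=2B\sqrt k,\qquad T=100(B+k)/\sqrt a.$$
The prior is only $e^B$-warm, so the first rounds need a fast clock. Algorithm 2 compensates by keeping those rounds short.

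**Algorithm 2** MKD from a cold start

**Require:** $B$, accuracy $\varepsilon$, and a sufficiently large universal constant $C_0$.

1. Set $\ell=\lceil C_0\log(2B/\varepsilon)\rceil$. Let $I\ge0$ be the least integer with $2^I\ell\ge B$.
2. Draw $x\sim\mu$.
3. For $i=I,\dots,1$, set $b=2^i\ell$ and apply $\operatorname{Block}(2b,b/16)$ a total of $\ell$ times.
4. Apply $\operatorname{Block}(2\ell,1/8)$ a total of $\ell$ times.
5. **Return** $x$.

**Theorem 4.3** (Dimension-free sampling on every convex body). *Let $K$ be any convex body in any dimension, and let $\mu$ be any log-concave prior on $K$. Suppose Assumption 3.1 holds and $0<\varepsilon\le1/2$. Algorithm 2, applied after the normalization of Appendix A, returns a sample within total variation distance $\varepsilon$ of $\pi$. Its expected number of queries is*
$$O\big(B(B+\ell)\ell^2\big)=O\big(B^2\log^3(2B/\varepsilon)\big),$$
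*with a universal implied constant.*

**Corollary 4.4** (Spectral posteriors). *Let $U$ be convex on $\mathbb R^{m\times n}$, with unbiased stochastic subgradients satisfying $\|g\|_*\le G$, where $GR\ge1$. Then $O(G^2R^2\log^3(2GR/\varepsilon))$ expected queries suffice for each of the following targets:*

1. *the hard posterior, proportional to $e^{-U}\mathbf 1_{\mathcal B_R}$;*
2. *the PMLD posterior, proportional to $\exp\{-U-\operatorname{dist}_F^2(\cdot,\mathcal B_R)/(2\gamma)\}$, for every*
$$0<\gamma\le\frac{R^2}{8(d+GR+\log(2/\varepsilon))}.$$

For example, a softmax layer with $N$ observations and features of norm at most one has $G=\sqrt2N$. Its hard posterior costs $\widetilde O(N^2R^2)$ single-example gradients, for any number of features and classes.

### 4.4 Optimality and Separation from Optimization

**Theorem 4.5** (Matching lower bound). *Let $\mu$ be uniform on $K$. Suppose one of the following holds:*

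1. *$K$ is a cube of any dimension and $B\ge C$;*
2. *$K=\mathcal B_R\subset\mathbb R^{m\times n}$ and $B\ge C(m+n)^{3/2}$;*
3. *$K\subset\mathbb R^d$ is arbitrary and $B\ge Cd^2$.*

*Any algorithm with total variation error at most $1/4$ on all instances of Assumption 3.1 uses at least $cB^2$ expected queries on some instance.*

The next statement is the classical lower bound for the cube (Nemirovski & Yudin, 1983; Agarwal et al., 2012), embedded in the diagonal.

**Proposition 4.6** (Optimization costs a factor $r$ more). *Let $K=\mathcal B_R$ and $B\ge C$. Suppose an algorithm returns $W\in K$ with $\mathbb EU(W)-\min_KU\le1$ on all linear instances of Assumption 3.1. Then it uses at least $crB^2$ expected queries on some instance.*

Thus, when $r$ is large, an accurate optimization phase can cost more than the entire sampling task.

## 5 Conclusion

With bounded stochastic gradients, log-concave sampling has worst-case query complexity $\widetilde\Theta(B^2)$, regardless of the shape of the body. In MUON geometry this improves on optimization by the smaller matrix dimension, up to logarithms. The result concerns convex losses and counts queries, so it does not bound the arithmetic cost of the prior flow. The lower bounds use gradient noise. The optimal rate for exact gradients remains open, as does the rate for the uniform spectral prior when $B\ll(m+n)^{3/2}$.

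# Appendix

Appendix A gives the normalization. Appendices B and C prove Propositions 4.1 and 4.2. Appendix D proves the sampling guarantees, and Appendix E proves the lower bounds.

## A Normalization of the Prior

Let $X\sim\mu$, and let $\xi$ be independent of $X$ with a $C^\infty$ log-concave density supported in $K$. The law $\mu'$ of $(1-\delta)X+\delta\xi$ is smooth, log-concave and supported in $K$. It tends to $\mu$ in total variation as $\delta\downarrow0$. Since $U$ oscillates by at most $B$, the corresponding posteriors satisfy
$$\|\pi-\pi'\|_{\rm TV}\le2e^B\|\mu-\mu'\|_{\rm TV}.$$
Choose $\delta$, without any queries, so that this is at most $\varepsilon/2$, and replace $\mu$ by $\mu'$.

Next choose affine coordinates in which $\mu$ has identity covariance. Every oracle answer then satisfies
$$|g|^2=\operatorname{Var}_{X\sim\mu}\langle g,X\rangle\le B^2/4.$$

We use the Kannan–Lovász–Simonovits theorem (Bizeul et al., 2026, Theorem 1.1). It states that, for a universal $C_{\rm KLS}$, every log-concave probability measure with identity covariance satisfies $\operatorname{Var}f\le C_{\rm KLS}\,\mathbb E|\nabla f|^2$. Dividing the coordinates by $\sqrt{C_{\rm KLS}}$ and enlarging $B$ by a universal factor gives (N).

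This is the only use of that theorem. The earlier Poincaré bound $C\log(d+1)$ of Klartag (2023) gives Theorem 4.3 with $B$ replaced by $CB\sqrt{\log(d+1)}$.

## B Proof of Proposition 4.1

Let $\Psi_t$ be the prior flow on $\Omega\times\mathbb R^d$. It preserves Lebesgue measure and the energy $\mathcal E=\Phi-\inf\Phi+|v|^2/2$. The sublevel sets of $\mathcal E$ are compact, so the flow exists for all time.

Write $v'=v-\tau g$. The equilibrium flux of kicks is the measure
$$J=\pi(dx)\,Q_x(dg)\,\mathcal N(v)\lambda_g^+(v)\,\lambda_g^-(v')\,e^{-\int_0^\tau\lambda_g^-(v-sg)\,ds}\,d\tau\,dv .$$

**Lemma B.1** (Flux identities). *The $(x,g,v)$-marginal of $J$ is $\lambda_g^+(v)\,\Pi(dx,dv)Q_x(dg)$. Its $(x,g,v')$-marginal is $\lambda_g^-(v')\,\Pi(dx,dv')Q_x(dg)$. Moreover,*
$$\mathbb E[\tau\mid v,g]=\mathbb E[1/\lambda_g^-(v')\mid v,g].$$

*Proof.* Integrating over $\tau$ gives the first marginal. For the second, use
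$$\mathcal N(v')=\mathcal N(v)\exp\int_0^\tau\langle g,v-sg\rangle\,ds,\qquad\lambda_g^+-\lambda_g^-=\langle g,\cdot\rangle .$$
For fixed $(x,g)$, the density of $J$ in the variables $(v',\tau)$ becomes
$$\mathcal N(v')\lambda_g^-(v')\cdot\lambda_g^+(v'+\tau g)\,e^{-\int_0^\tau\lambda_g^+(v'+sg)\,ds}.$$
The factor after the dot integrates to one over $\tau$. Finally, both conditional expectations equal the integral of the survival function of $\tau$. ∎

*Proof of Proposition 4.1.* **Nonexplosion.** Since $\tau\le E/M$, a kick increases $\sqrt{2\mathcal E}$ by at most $BE/M$. The kick rate is at most $M+B\sqrt{2\mathcal E}$. After $j$ kicks it is therefore $O(j)$ almost surely, and the holding times have infinite sum.

**Invariance.** Put $\bar\lambda=\mathbb E_g\lambda_g^+$. For $\rho=f\Pi$, let $\mathcal G\rho$ be the density of the $(x,v')$-marginal of $f(x,v)J$. Decompose according to the number of kicks. This shows that the density $\rho_t$ of the process is the minimal nonnegative solution of the variation-of-constants form of
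$$\frac d{dt}\rho_t(\Psi_tz)=(\mathcal G\rho_t-\bar\lambda\rho_t)(\Psi_tz).\tag{4}$$

Lemma B.1 gives $\mathcal G\Pi-\bar\lambda\Pi=-\langle\bar g,v\rangle\Pi$. Along the flow, $\frac d{dt}U(x_t)=\langle\bar g(x_t),v_t\rangle$ for almost every $t$. Since $\Pi\propto e^{-U-\mathcal E}$, it follows that $\Pi$ solves (4). If $\rho_0=\Pi$, minimality gives $\rho_t\le\Pi$. Both have mass one, so they are equal. By linearity, upper and lower bounds on $\rho_0/\Pi$ persist for all time.

**The cap.** If $\rho\le e^k\Pi$ and $a>0$, then $|g|\le B$ and the Gaussian tail bound give
$$\int\mathbb E_g(\langle g,v\rangle-a)_+\,d\rho\le\frac B{\sqrt{2\pi}}\,e^{k-a^2/(2B^2)}.\tag{5}$$
Couple the capped and ideal processes until the first kick arising from the excess intensity $(\lambda_g^+-2M)_+=(\langle g,v\rangle-M)_+$. By (5) with $a=M$, the paths that separate before time $T$ have mass at most $TBe^{-k}/\sqrt{2\pi}$. The $L^1$ distance is at most twice this mass. ∎

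## C Proof of Proposition 4.2

Assume first that $\nu/\pi$ is bounded below by a positive constant. Start the ideal process from $\rho_0=\nu\otimes\mathcal N$. Then $f_t=\rho_t/\Pi$ has the same lower bound, and $f_t\le e^k$.

Let $q_t$ be the position marginal, and put
$$H(t)=\mathrm{KL}(\rho_t\|\Pi),\qquad h(t)=\mathrm{KL}(q_t\|\pi).$$
Inside integrals against $J$, abbreviate $f=f_t(x,v)$ and $f'=f_t(x,v')$. Define
$$D(t)=\int\big(\sqrt f-\sqrt{f'}\big)^2\,dJ.$$

**Lemma C.1** (Dissipation). *For every $t\ge0$, $H(t)+\int_0^tD(s)\,ds\le h(0)$.*

*Proof.* Change variables by $\Psi_t$ in $H(t)=\int\rho_t\log(\rho_t/\Pi)$ and differentiate using (4). Each term is bounded by a multiple of $(1+|v|)\Pi$, which justifies Fubini's theorem. For almost every $t$,
$$H'(t)=\int f\log(f'/f)\,dJ+\int\langle\bar g,v\rangle\,d\rho_t .$$
By Lemma B.1, the last integral equals $\int(f-f')\,dJ$. Now use $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ and $H(0)=h(0)$. ∎

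Define $j_t=\int v\rho_t\,dv$ and $S_t=\int vv^{\mathsf T}\rho_t\,dv$. Testing (4) against functions that are affine in $v$ gives, in distributions on $\mathbb R^d$,
$$\partial_tq+\operatorname{div}j=0,\qquad\partial_tj+\operatorname{div}S=F,\tag{6}$$
where, for bounded $\xi$,
$$\int\langle\xi,F_t\rangle\,dx=-\int\langle\xi,\nabla\Phi\rangle\,dq_t-\int\tau\langle\xi(x),g\rangle f\,dJ .$$
Equation (4) makes $t\mapsto\rho_t$ continuous in $L^1$. Since $\rho_t\le e^k\Pi$ and $\nabla\Phi\in L^1(\pi)$, the fields $q,j,S,F$ are also continuous in $t$ with values in $L^1$.

**Lemma C.2** (Force error in the geometry of $K$). *For every measurable $\xi:K\to K-K$,*
$$\int\langle\xi,F_t\rangle\,dx\le-\int\langle\xi,\nabla\Phi+\bar g\rangle\,dq_t+B\sqrt{6D(t)/M}.$$

*Proof.* By Lemma B.1,
$$\int\tau\langle\xi,g\rangle f\,dJ=\int\frac{\langle\xi,g\rangle f}{\lambda_g^-(v')}\,dJ=\int\langle\xi,\bar g\rangle\,dq_t+\int\langle\xi,g\rangle\frac{f-f'}{\lambda_g^-(v')}\,dJ.$$
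Assumption 3.1 gives $|\langle\xi,g\rangle|\le B$. By Cauchy–Schwarz, the last term has absolute value at most
$$B\sqrt{D(t)}\left(\int\frac{2(f+f')}{\lambda_g^-(v')^2}\,dJ\right)^{1/2}.$$

The second marginal in Lemma B.1 gives $\int f'/\lambda_g^-(v')^2\,dJ\le1/M$. Equation (5) with $a=B\sqrt{2k}$ gives
$$\int\mathbb E_g\langle g,v\rangle_+\,d\rho_t\le B\sqrt{2k}+B/\sqrt{2\pi}\le M.$$
Hence $\int f\,dJ\le2M$, and $\int f/\lambda_g^-(v')^2\,dJ\le2/M$. The integral in parentheses is therefore at most $6/M$. ∎

The next lemma adapts the argument of Lu (2026). We give a full proof because our densities need not be smooth.

**Lemma C.3** (Wasserstein acceleration). *For every $T>0$,*
$$0\le\tfrac12W_2^2(\nu,\pi)+\int_0^T(T-t)\Big[2H(t)-3h(t)+B\sqrt{6D(t)/M}\Big]dt.$$

*Proof.* **Step 1: regularization.** Let $\eta$ be a standard even mollifier of radius $\delta\in(0,1)$, acting on $x$. Set
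$$\rho^\delta=(1-\delta)\,\rho*\eta+\delta\,\mathcal N\otimes\mathcal N.$$
Its moments $q^\delta,j^\delta,S^\delta$ satisfy (6) with $F^\delta=(1-\delta)F*\eta+\delta\nabla\mathcal N$.

Let $u=j^\delta/q^\delta$ and $\Theta=S^\delta/q^\delta-uu^{\mathsf T}\succ0$ be the conditional mean and covariance of the velocity. The field $u$ is $C^1$ in $(t,x)$. Outside a fixed compact set, $u=0$ and $q^\delta\Theta=\delta\mathcal N I$. By (6), the acceleration $\dot u=\partial_tu+(u\cdot\nabla)u$ satisfies
$$q^\delta\dot u=F^\delta-\operatorname{div}(q^\delta\Theta).$$

Let $\nabla\varphi_t$ be the Brenier map from $q_t^\delta$ to $\pi$, and let $w(t)=\frac12W_2^2(q^\delta_t,\pi)$. Move the first marginal of this optimal coupling along the flow of $u$. This gives, uniformly for $t\in[0,T]$,
$$w(t+s)\le w(t)+s\int\langle u,x-\nabla\varphi_t\rangle\,dq_t^\delta+\frac{s^2}2A(t)+o(s^2),\tag{7}$$
where
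$$A(t)=\int|u|^2\,dq^\delta+\int\big\langle x-\nabla\varphi,\;F^\delta-\operatorname{div}(q^\delta\Theta)\big\rangle\,dx.$$

**Step 2: velocity terms.** The distributional Hessian of the convex function $\varphi$ dominates its almost-everywhere Hessian $\nabla^2\varphi$. Since $\nabla\varphi$ is bounded and $q^\delta\Theta$ has Gaussian decay, integration by parts yields
$$-\int\langle x-\nabla\varphi,\operatorname{div}(q^\delta\Theta)\rangle\,dx\le\int\operatorname{tr}(\Theta-\Theta\nabla^2\varphi)\,dq^\delta .$$

We use three facts. First,
$$\operatorname{tr}(\Theta\nabla^2\varphi)\ge d+\log\det\Theta+\log\det\nabla^2\varphi.$$
Second, $q^\delta=\pi(\nabla\varphi)\det\nabla^2\varphi$ almost everywhere (McCann, 1997). Third, Gaussians maximize entropy at fixed covariance, so
$$|u|^2+\operatorname{tr}\Theta-d-\log\det\Theta\le2\,\mathrm{KL}\big(\rho^\delta(\cdot\mid x)\,\|\,\mathcal N\big).$$
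By joint convexity of relative entropy, the $q^\delta$-average of the last divergence is at most $\mathrm{KL}(\rho\|q\otimes\mathcal N)=H-h$. Consequently,
$$A\le2(H-h)-\int q^\delta\log q^\delta+\int\pi\log\pi+\int\langle x-\nabla\varphi,F^\delta\rangle\,dx.\tag{8}$$

**Step 3: the force.** Put $Y=\nabla\varphi*\eta$, which takes values in $\Omega$. The last integral in (8) equals
$$(1-\delta)\int\langle x-Y,F\rangle\,dx+O(\delta).$$
Here and below, $O(\delta)$ is uniform in $t$. For $x\in K$ we have $x-Y(x)\in K-K$, so Lemma C.2 applies.

Let $V=\Phi+U-\inf_\Omega(\Phi+U)\ge0$. Convexity and Jensen's inequality give
$$-\langle x-Y,\nabla\Phi+\bar g\rangle\le V(Y)-V(x)\le(V\circ\nabla\varphi)*\eta-V.$$
Since $(1-\delta)\,q*\eta\le q^\delta$ and $\nabla\varphi$ pushes $q^\delta$ to $\pi$, we obtain
$$\int\langle x-\nabla\varphi,F^\delta\rangle\,dx\le\mathbb E_\pi V-\mathbb E_qV+B\sqrt{6D/M}+O(\delta).$$
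Also $h=\int q\log q-\int\pi\log\pi+\mathbb E_qV-\mathbb E_\pi V$. Thus (8) gives
$$A\le\bar A:=2H-3h+B\sqrt{6D/M}+e_\delta,$$
where $e_\delta=\int q\log q-\int q^\delta\log q^\delta+O(\delta)$. The densities $q_t$ are uniformly bounded and supported in $K$. Hence $e_\delta$ is uniformly bounded and tends to zero for each $t$.

**Step 4: integration.** Adding (7) for $s$ and $-s$ shows that $w''\le\bar A$ in distributions. Therefore the continuous function
$$t\mapsto w(t)-\int_0^t(t-s)\bar A(s)\,ds$$
is concave. Since $u=0$ at time zero, (7) shows that its right derivative there is nonpositive. It follows that
$$0\le w(T)\le w(0)+\int_0^T(T-t)\bar A(t)\,dt.$$
Letting $\delta\downarrow0$ proves the lemma. ∎

**Lemma C.4** (Distance to be travelled). *If probability densities satisfy $\nu,\nu'\le e^b\mu$, then $W_2(\nu,\nu')\le6(b+2)$.*

*Proof.* The Gromov–Milman inequality for Poincaré constant one states that $\mu(\operatorname{dist}(\cdot,Z)\ge s)\le e^{-s/3}$ whenever $\mu(Z)\ge1/2$ (Ledoux, 2001, Section 3.1). Under $\nu$ or $\nu'$, this distance is therefore stochastically dominated by $3(b+E)$ with $E\sim\operatorname{Exp}(1)$. Its second moment is at most $9(b+2)^2$.

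Take bounded continuous functions with $\alpha(x)-\beta(y)\le|x-y|^2$. Put $\chi(z)=\inf_y\{\beta(y)+2|z-y|^2\}$. For all $x,y,z$,
$$\alpha(x)\le\chi(z)+2|x-z|^2,\qquad\beta(y)\ge\chi(z)-2|z-y|^2.$$
If $\chi_0$ is a $\mu$-median of $\chi$, then
$$\alpha\le\chi_0+2\operatorname{dist}(\cdot,\{\chi\le\chi_0\})^2,\qquad\beta\ge\chi_0-2\operatorname{dist}(\cdot,\{\chi\ge\chi_0\})^2.$$
Thus $\int\alpha\,d\nu-\int\beta\,d\nu'\le36(b+2)^2$. Kantorovich duality concludes the proof. ∎

*Proof of Proposition 4.2.* Multiply Lemma C.3 by $2/T^2$. Lemma C.1 gives $H\le h(0)$ and $\int pD\le2h(0)/T$. Hence
$$3\int ph\le2h(0)+\frac{W_2^2(\nu,\pi)}{T^2}+\sqrt{\frac{12B^2h(0)}{MT}}.$$
The square root is at most $h(0)/4+12B^2/(MT)$. By convexity, $\mathrm{KL}(\nu P\|\pi)\le\int ph$, which proves (3).

For general $\nu$, apply the result to $(1-s)\nu+s\pi$. This mixture does not increase the right side of (3). Let $s\downarrow0$ and use lower semicontinuity of relative entropy.

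Finally, (1) and Lemma C.4 give $W_2(\nu,\pi)\le6(B+k+2)\le12(B+k)$. ∎

## D Proofs of Theorem 4.3 and Corollary 4.4

*Proof of Theorem 4.3.* We first analyze the ideal kernels. Every bound of the form $\sigma\le t\pi$ persists under them. We may assume $\ell\ge10$.

**One block.** Iterating Proposition 4.2 shows that the ideal $\operatorname{Block}(k,a)$ maps every probability density $\nu\le e^k\pi$ to a law whose relative entropy is at most
$$\frac a2+\frac{192(B+k)^2}{T^2}+\frac{16B^2}{MT}\le\frac a2+0.02a+0.08\sqrt a\le a.\tag{9}$$
The last inequality uses $a\ge1/8$.

**A stage of step 3.** Let $\mathsf P$ be the ideal $\operatorname{Block}(2b,b/16)$, and let $\sigma\le e^b\pi$ have mass at most one. We claim that $\sigma\mathsf P^\ell$ is the sum of a measure bounded by $e^{b/2}\pi$ and a measure of mass at most $2^{-\ell}$.

Construct remainders $\sigma_j\le e^b\pi$ of mass $m_j\le2^{-j}$, for $j\le\ell$, starting from $\sigma_0=\sigma$. If $m_j\le2^{-\ell}$, put $\sigma_{j+1}=\sigma_j\mathsf P$. Otherwise $\nu=\sigma_j/m_j\le e^{2b}\pi$, so (9) applies. Let $Z=\{\nu\mathsf P>e^{b/4}\pi\}$. Since $t\log t\ge-1/e$,
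$$\nu\mathsf P(Z)\le\frac{b/16+1/e}{b/4}\le\frac12.$$
Put $\sigma_{j+1}=\mathbf 1_Z\,\sigma_j\mathsf P$. The part removed is at most $2^{-j}e^{b/4}\pi$, and it keeps this bound under later blocks. The removed parts sum to at most $2e^{b/4}\pi\le e^{b/2}\pi$, which proves the claim.

By (1), $\mu\le e^{2^I\ell}\pi$. Discard the remainder at the end of each stage. After step 3, we retain a measure $\sigma\le e^\ell\pi$ of mass $m_*\ge1-I2^{-\ell}$.

**Step 4.** Now let $\mathsf P$ be the ideal $\operatorname{Block}(2\ell,1/8)$. Write the Jordan decomposition as
$$\sigma\mathsf P^j-m_*\pi=\alpha_j(\nu_+-\nu_-),$$
with probability densities $\nu_\pm$. Then $\alpha_j\nu_\pm\le e^\ell\pi$, and $\alpha_j\le1$ is nonincreasing in $j$.

If $\alpha_j\ge2^{-\ell}$, then $\nu_\pm\le e^{2\ell}\pi$. By (9) and Pinsker's inequality, both $\nu_\pm\mathsf P$ are within total variation distance $1/4$ of $\pi$. Thus $\alpha_{j+1}\le\alpha_j/2$. It follows that $\alpha_\ell\le2^{-\ell}$.

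**The cap.** Each of the $I+1$ stages has a parameter $k\ge2\ell$ and begins with a retained measure bounded by $e^k\pi$. Replace its ideal rounds by capped rounds one at a time, starting from the last. By Proposition 4.1, the resulting $L^1$ error is at most
$$C\ell\log(16k)\,B(B+k)e^{-k}\le CB^2e^{-\ell}.$$
Markov kernels contract $L^1$. Including the discarded masses, the output error is therefore at most $C(I+1)B^22^{-\ell}$. Since $I\le1+\log_2B$, this is at most $\varepsilon/2$ for sufficiently large $C_0$. Appendix A contributes the other $\varepsilon/2$.

**Cost.** A block uses $O\big(B(B+k)\sqrt{k/a}\,\log(2k/a)\big)$ expected queries. In step 3, $k/a=32$ and $k\le4B$, so the total is $O(I\ell B^2)$. Step 4 costs $O(B(B+\ell)\ell^{3/2}\log\ell)$. Both are $O(B(B+\ell)\ell^2)$. ∎

*Proof of Corollary 4.4.* For the hard posterior, take $K=\mathcal B_R$ and $B=2GR$.

For the soft posterior, normalize $U(0)=0$ and use radial coordinates $W=sRZ$ with $\|Z\|_2=1$. On each ray, $|U|\le GRs$. The penalty vanishes for $s\le1$ and is at least $R^2s/(4\gamma)$ for $s\ge2$. Using $s^{d-1}\le e^{ds}$, the ratio of the mass of $\{s>2\}$ to that of $\{s\le1\}$ is at most
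$$d\,e^{GR}\int_2^\infty\exp\Big\{\Big(d+GR-\frac{R^2}{4\gamma}\Big)s\Big\}\,ds\le\frac\varepsilon2.$$
Apply Theorem 4.3 with accuracy $\varepsilon/2$, $K=\mathcal B_{2R}$, $B=4GR$, and the soft prior restricted to $K$. ∎

## E Proofs of the Lower Bounds

*Proof of Theorem 4.5.* We use a two-point testing argument, as do Chatterji et al. (2022). Call $\sup_{y,z\in K}\langle g,y-z\rangle$ the width of $g$.

It suffices to find a convex $U_0$ whose subgradients have width at most $B/2$, a linear functional $\theta$ of width one, and a number $t_0$, such that $\pi_0\propto e^{-U_0}\mu$ satisfies
$$\pi_0\big(\theta\le t_0-\tfrac1{16}\big)\ge\tfrac1{16},\qquad\pi_0\big(\theta\ge t_0+\tfrac1{16}\big)\ge\tfrac1{16}.\tag{10}$$

Indeed, let $U_\pm=U_0\pm s\theta$ with $s=16\log128$. By (10), the corresponding posteriors satisfy $\pi_+(\theta\ge t_0)\le1/8$ and $\pi_-(\theta\le t_0)\le1/8$. The output laws of a valid sampler on these two instances are therefore at least $1/4$ apart in total variation.

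Let the oracle return $g_0(x)+(B/2)\zeta\theta$. Here $g_0(x)\in\partial U_0(x)$ is a fixed selection, and $\zeta\in\{\pm1\}$ has mean $\pm2s/B$. For $B\ge4s$, the two answer laws have relative entropy at most $16s^2/B^2$ at every query point. The chain rule and Pinsker's inequality force at least $B^2/(128s^2)$ expected queries.

It remains to establish (10) in each case.

**Cube.** On $[-1,1]^d$, take $U_0=0$, $\theta=x_1/2$ and $t_0=0$.

**Spectral ball.** Scale so that $R=1$. Put $w=W_{11}$. Let $a\in\mathbb R^{m-1}$ and $b\in\mathbb R^{n-1}$ be the remaining entries of the first column and first row.

The $m\times n$ corner of a Haar matrix in $O(N)$, for $N\ge m+n$, has density proportional to $\det(I-W^{\mathsf T}W)^{(N-m-n-1)/2}$ on $\mathcal B_1$ (Meckes, 2019, Chapter 2). It is therefore uniform when $N=m+n+1$. The entry $w$ has density proportional to $(1-w^2)^{(N-3)/2}$. Given $w$, the rest of the first column and the rest of the first row of the Haar matrix are independent and uniform on spheres of radius $\sqrt{1-w^2}$.

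Taking coordinate marginals, the powers of $1-w^2$ cancel. The density of $(w,a,b)$ is proportional to
$$\Big(1-\frac{|a|^2}{1-w^2}\Big)_+^{(n-1)/2}\Big(1-\frac{|b|^2}{1-w^2}\Big)_+^{(m-1)/2},\qquad|w|<1,$$
where a zero exponent denotes an indicator. This expression is at most one. For $|w|\le1/2$, it is at least $1-\frac43(n|a|^2+m|b|^2)$.

Take $U_0=\lambda(|a|+|b|)$ with $\lambda=(m+n)^{3/2}$. Its subgradients have width at most $4\lambda\le B/2$. Under the unrestricted density proportional to $e^{-\lambda(|a|+|b|)}$, we have $\mathbb E|a|^2\le m^2/\lambda^2$ and $\mathbb E|b|^2\le n^2/\lambda^2$. The displayed expression thus has mean at least $2/3$ for $|w|\le1/2$. So the $\pi_0$-density of $w$ is at least $1/3$ on that interval, and (10) holds with $\theta=w/2$ and $t_0=0$.

**General body.** Place the centroid of $K$ at the origin, so that $K-K\subset(d+1)K$. Let $\|\cdot\|$ be the norm with unit ball $K-K$. Choose any $\theta$ of width one and $y,z\in K$ with $\theta(y-z)=1$. Consider the line $x_t=z/2+t(y-z)$, and put
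$$U_0(x)=\lambda\inf_{t\in\mathbb R}\|x-x_t\|,\qquad\lambda=32d^2.$$
Its subgradients have width at most $\lambda\le B/2$.

Write $x=x_t+p(\xi)$, where $\xi$ ranges over the quotient by $\mathbb R(y-z)$ and $p(\xi)$ is a measurable representative of least norm. Lebesgue measure is proportional to $dt\,d\xi$, and $U_0=\lambda\|\xi\|$. Every fiber of $K$ has length at most one in $t$.

Let $\delta=1/(16(d+1))$. If $\|\xi\|\le\delta$, the fiber contains $[0,1/2]$, because both $x_t$ and $p(\xi)$ then lie in $K/2$. Under the density proportional to $e^{-\lambda\|\xi\|}$, the mean of $\|\xi\|$ is $(d-1)/\lambda\le\delta/2$. By Markov's inequality, each of the events
$$\{t\in[0,\tfrac18],\ \|\xi\|\le\delta\},\qquad\{t\in[\tfrac38,\tfrac12],\ \|\xi\|\le\delta\}$$
has $\pi_0$-probability at least $1/16$. On them, $|\theta(x)-\theta(z/2)-t|\le1/32$. This gives (10) with $t_0=\theta(z/2)+1/4$. ∎

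**Remark E.1.** Apply the last construction to $\mathcal B_R$ with $\theta=\langle O,\cdot\rangle/(2Rr)$, where all $r$ singular values of $O$ equal one. By (10), the posterior has variance at least $crR^2$ along the unit Frobenius direction $O/\sqrt r$. Admissible rank-one gradient noise can have Frobenius norm of order $G$. Thus the product of the squared Euclidean gradient bound and the posterior Poincaré constant can be of order $rG^2R^2$.

*Proof of Proposition 4.6.* Scale so that $R=1$ and $G=B/2\ge16$. For $\omega\in\{\pm1\}^r$, let
$$U_\omega(W)=-\frac8r\sum_{i=1}^r\omega_iW_{ii}.$$
The oracle draws $i$ uniformly and returns $-G\zeta e_ie_i^{\mathsf T}$, where $\zeta\in\{\pm1\}$ has mean $8\omega_i/G$. The optimization error is at least $\frac8r\,\#\{i:\omega_iW_{ii}\le0\}$.

Flipping one sign $\omega_i$ changes each answer by relative entropy at most $256/(rG^2)$. Suppose the expected number of queries is at most $rG^2/512$ on every instance. Then the two output laws are within total variation distance $1/2$. For uniform $\omega$, each event $\{\omega_iW_{ii}\le0\}$ therefore has probability at least $1/4$. The average optimization error is at least $2$, a contradiction. ∎
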